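# A Short Proof of the Convergence of Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract:** The law of the simulated annealing algorithm is shown to converge to the uniform measure on the global minima by summing the decrements of a quantity that stays between 0 and 1. The proof needs no eigenvalue estimate and no differential inequality, and it includes the critical schedule.

## I) The algorithm; statement of the result.

Let \(E\) be a connected graph with \(N_s\) points, each having \(N_b\) neighbors. Let \(J\) be a cost function on \(E\), normalized by \(\min J=0\). We write \(B\) for the set of its global minima, \(u\) for the uniform probability on \(B\), and \(\gamma\) for the smallest positive value of \(J\). We assume that \(J\) is not constant, since otherwise the algorithm is just the simple random walk.

At inverse temperature \(\beta\), one step of the algorithm has the transition matrix \(P(\beta)\) given by

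\[
(1)\qquad p(x,z)=N_b^{-1}\exp\big(-\beta\,(J(z)-J(x))^+\big)\qquad\text{for neighbors } x\ne z,
\]

the remaining mass of each row being on the diagonal. A *schedule* is a non-decreasing choice of \(\beta\) as a function of time. The law of the algorithm starts from an arbitrary probability and obeys, in discrete or in continuous time,

\[
(2)\qquad \alpha_{n+1}=\alpha_nP(\beta_n),
\]
\[
(3)\qquad \frac{d\alpha_t}{dt}=\alpha_t\,(P(\beta_t)-I).
\]

Measures are row vectors, and \(\|\mu\|=\sum_x|\mu(x)|\). The admissible speed of cooling is governed by

\[
(4)\qquad \delta=\max_{m\in B}\ \max_{y\in E}\ \min_{\ell:\,y\to m}\ \max_{x\in \ell}\ \big(J(x)-J(y)\big)\ \ge 0,
\]

where \(\ell\) ranges over the paths from \(y\) to \(m\).

**Theorem 1:**

(a) *If the schedule tends to infinity and \(\sum_n e^{-\delta\beta_n}=\infty\) (resp. \(\int^\infty e^{-\delta\beta_t}dt=\infty\)), then \(\alpha_n\) (resp. \(\alpha_t\)) tends to \(u\).*

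(b) *Let \(\beta_t=h\log(t+T)\), with \(T\) arbitrary, \(h>0\) and \(h\delta<1\). In discrete as in continuous time, there are constants \(c_1,c_2>0\) such that, for all large \(t\),*

\[
c_1e^{-\gamma\beta_t}\le\|\alpha_t-u\|\le c_2e^{-\gamma\beta_t}.
\]

**Remark 1:** Part (b) is Theorem 1 of B. Delyon [1], with two necessary corrections.

First, the condition printed there as \(h<\delta\) must read \(h\delta<1\). On a cycle of four points with costs \(0,d,0,d\), one has \(\delta=d\). If \(hd>1\) and \(T\) is large, the chain started at a minimum stays there forever with probability at least \(1-\sum_n(n+T)^{-hd}>1/2\). This happens for instance when \(h=1\) and \(d=2\).

Second, the convergence is exponentially fast in \(\beta_t\). The lower bound in (b) shows that it cannot be so in \(t\).

Part (a) also covers the critical case \(h\delta=1\).

**Remark 2:** What is offered here is the proof; conclusions of this kind are classical. B. Hajek [2] found the exact condition for \(\alpha_n(B)\to1\). For sharp conditions and rates for the law itself, see [3], [4], [5].

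The simplest earlier route to Delyon's theorem that we know is that of R. Holley and D. Stroock [6]. They bound the spectral gap by means of low paths, where [1] uses spanning trees. Both proofs then integrate a differential inequality, in which the gap has to dominate the terms created by the motion of the invariant measure. In discrete time the negative eigenvalues must be controlled too.

We keep the low paths and dispense with the other steps. The idea is to replace the usual quantity \(\sum\alpha^2/v\), where \(v\) is an invariant measure, by \(\sum\alpha^2/(\alpha+v)\). The total effect of cooling on the latter is bounded, whatever the schedule, so a telescoping sum is enough.

Several ingredients are borrowed. Up to linear terms and a factor, our quantity is the triangular discrimination of Vincze and Le Cam (see [7]). Summing the decrements of a quadratic quantity is a standard method for products of stochastic matrices [8]. Monotone unnormalized invariant measures are used in [9], and our treatment of parity is modeled on the odd paths of [10]. Other approaches that avoid the spectral gap rest on orders of recurrence [11], [12], or on a transport cost [13].

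## II) Two properties of the transition matrices.

Put \(w^\beta(x)=e^{-\beta J(x)}\), \(Z(\beta)=\sum_x w^\beta(x)\) and \(\pi^\beta=w^\beta/Z(\beta)\). Along a schedule we write \(w_t,\pi_t\) for \(w^{\beta_t},\pi^{\beta_t}\). For neighbors \(x\neq z\),

\[
(5)\qquad w^\beta(x)\,p(x,z)=N_b^{-1}\exp\big(-\beta\max(J(x),J(z))\big).
\]

This is symmetric in \(x\) and \(z\), so \(w^\beta P(\beta)=w^\beta\).

The first property says that cooling cannot spoil an equilibrium reached at low temperature.

**Lemma 1:** *Let \(Q=P(b_0)\cdots P(b_{k-1})\), where \(k\ge0\) and \(0\le a\le b_0\le\dots\le b_{k-1}\le b\). Then*

\[
(6)\qquad w^aQ\ge w^b\qquad\text{and}\qquad\|\pi^aQ-u\|\le 2N_se^{-\gamma a}.
\]

**Proof:** Since \(w^\beta\) is non-increasing in \(\beta\), we have \(w^aP(b_0)\ge w^{b_0}P(b_0)=w^{b_0}\). Iterating gives the first inequality. In particular, the probability \(\pi^aQ\) is at least \(1/Z(a)\) at each point of \(B\). Hence

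\[
\|\pi^aQ-u\|=2\sum_x(u-\pi^aQ)^+(x)\le 2\,\frac{Z(a)-|B|}{Z(a)}\le2N_se^{-\gamma a}.\qquad\square
\]

For the second property, let \(\alpha\) be a probability and \(v\) a strictly positive measure, and set

\[
F(\alpha,v)=\sum_x\frac{\alpha(x)^2}{\alpha(x)+v(x)}\ \in[0,1].
\]

**Lemma 2:** *Suppose that \(vP=v\), and put \(g=\alpha/(\alpha+v)\) and \(g'=\alpha P/(\alpha P+v)\). Then*

\[
(7)\qquad F(\alpha,v)-F(\alpha P,v)=\sum_{x,z}\big(\alpha(x)+v(x)\big)\,p(x,z)\,\big(g(x)-g'(z)\big)^2 .
\]

**Proof:** The weights \(q(x,z)=(\alpha(x)+v(x))p(x,z)\) have row sums \(\alpha+v\) and column sums \(\alpha P+v\). They also satisfy \(\sum_xq(x,z)g(x)=\alpha P(z)\). Expanding the square therefore gives \(F(\alpha,v)-2F(\alpha P,v)+F(\alpha P,v)\). \(\square\)

## III) Estimation of the distance to equilibrium.

Put \(\kappa=(1-e^{-\gamma})/N_b\) and \(C=64N_s^5/\kappa\). Everything will follow from one inequality.

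**Theorem 2:** *For every discrete schedule with \(\beta_0\ge1\) and every initial law,*

\[
\sum_{n\ge0}e^{-\delta\beta_n}\,\|\alpha_n-\pi_n\|^2\le C .
\]

**Proof:** Choose a point \(m\in B\) that has a neighbor outside \(B\). Then \(p(m,m)\ge\kappa\) whenever \(\beta\ge 1\). Fix \(y\in E\), normalize the invariant measure at \(y\), and consider the decrement (7):

\[
v_n=w_n/w_n(y),\qquad D_n=F(\alpha_n,v_n)-F(\alpha_{n+1},v_n)\ge0 .
\]

*The decrements are summable.* For \(a\ge0\), the function \(v\mapsto a^2/(a+v)\) has its derivative in \([-1,0]\). Therefore

\[
D_n\le F(\alpha_n,v_n)-F(\alpha_{n+1},v_{n+1})+\sum_x\big(v_n(x)-v_{n+1}(x)\big)^+ .
\]

If \(J(x)\le J(y)\), the sequence \(v_n(x)\) is non-decreasing and contributes nothing to the last sum. For each of the other points, of which there are at most \(N_s-1\), it is non-increasing and lies in \([0,1]\). Summing over \(n\) gives

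\[
(8)\qquad \sum_nD_n\le 1+(N_s-1)=N_s .
\]

*A small decrement puts \(y\) in equilibrium with \(m\).* By (4), there is a self-avoiding path from \(y\) to \(m\) on which \(J\le J(y)+\delta\). If its length is odd, append the step \((m,m)\). We obtain points \(y=x_0,x_1,\dots,x_L=m\), with \(L\) even and \(L\le N_s\).

Each step \((x,z)\) of this path, taken in either direction, satisfies at time \(n\)

\[
v_n(x)\,p(x,z)\ge\kappa e^{-\delta\beta_n}.
\]

This follows from (5), or, for the appended step, from \(v_n(m)\ge1\). Apply (7) to \(\alpha_n\) and \(v_n\). It shows that consecutive terms of the list

\[
g(x_0),\ g'(x_1),\ g(x_2),\ g'(x_3),\ \dots,\ g(x_L)
\]

differ by at most \((D_ne^{\delta\beta_n}/\kappa)^{1/2}\).

The first and last terms are \(a/(1+a)\) and \(b/(1+b)\), where \(a=\alpha_n(y)\) and \(b=\alpha_n(m)w_n(y)\). As \(a,b\in[0,1]\), these two terms differ by at least \(|a-b|/4\). Thus \(e^{-\delta\beta_n}(a-b)^2\le16N_s^2D_n/\kappa\), and (8) yields

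\[
(9)\qquad \sum_ne^{-\delta\beta_n}\big(\alpha_n(y)-\alpha_n(m)w_n(y)\big)^2\le16N_s^3/\kappa .
\]

Finally, put \(r_n=\alpha_n-\alpha_n(m)w_n\). Then \(\alpha_n-\pi_n=r_n-r_n(E)\pi_n\), so

\[
\|\alpha_n-\pi_n\|^2\le4\|r_n\|^2\le4N_s\sum_yr_n(y)^2 .
\]

Summing (9) over \(y\) proves the theorem. \(\square\)

## IV) Proof of theorem 1.

The initial law being arbitrary, we may move the origin of time and assume \(\beta_0\ge1\). We write \(Q_{s,t}\) for the transition matrix from time \(s\) to time \(t\).

### A) Discrete time:

Let \(Q\) be a product as in lemma 1, with \(a\ge1\) and \(k\geq1\), and put \(S=\sum_{j<k}e^{-\delta b_j}\). Let \(\alpha\) be any probability. Apply theorem 2 to the schedule \(b_0,\dots,b_{k-1},b,b,\dots\) started from \(\alpha\). For some \(j<k\), the law after \(j\) steps is within \((C/S)^{1/2}\) of \(\pi^{b_j}\).

The remaining factors of \(Q\) are stochastic, so they do not increase this distance. By (6), they send \(\pi^{b_j}\) to within \(2N_se^{-\gamma a}\) of \(u\). Hence

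\[
(10)\qquad \|\alpha Q-u\|\le(C/S)^{1/2}+2N_se^{-\gamma a}.
\]

Take \(Q=Q_{s,t}\), \(a=\beta_s\) and \(S=\sum_{s\le n<t}e^{-\delta\beta_n}\). Letting \(t\to\infty\) and then \(s\to\infty\) proves (a).

For the schedule of (b), take \(s=\lfloor t/2\rfloor\). Then \(S\ge\frac t2(t+T)^{-h\delta}\), and uniformly in \(\alpha\),

\[
(11)\qquad \|\alpha Q_{s,t}-u\|=O\big(t^{-(1-h\delta)/2}+t^{-h\gamma}\big).
\]

This is already exponential convergence in \(\beta_t\).

### B) Continuous time:

The process (3) makes one step with matrix \(P(\beta_\tau)\) at each point \(\tau\) of a Poisson process of rate 1. So \(Q_{s,t}\) is the expectation of a product as in lemma 1, with \(a=\beta_s\) and \(b=\beta_t\). By averaging, (6) holds for \(Q_{s,t}\).

The sum \(S=\sum_{s\le\tau<t}e^{-\delta\beta_\tau}\) has mean \(M=\int_s^te^{-\delta\beta_r}dr\) and variance \(\int_s^te^{-2\delta\beta_r}dr\le M\). By Chebyshev's inequality, the event \(S<M/2\) has probability at most \(4/M\). Using the trivial bound 2 on this event and (10) outside it, we get

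\[
\|\alpha Q_{s,t}-u\|\le 8/M+(2C/M)^{1/2}+2N_se^{-\gamma\beta_s}.
\]

The same choices of \(s\) and \(t\) as above give (a) and (11).

### C) The exact exponent:

It remains to sharpen (11) into the two-sided bound of (b). Time may now be discrete or continuous.

Let \(s=\lfloor t/2\rfloor\) and \(\varepsilon_t=\max_x\|Q_{s,t}(x,\cdot)-u\|\le2\). By (11), \(\varepsilon_t\to0\). Since \(\alpha_s-\pi_s\) has total mass zero,

\[
\alpha_t-u=\sum_x(\alpha_s-\pi_s)(x)\,\big(Q_{s,t}(x,\cdot)-u\big)+(\pi_sQ_{s,t}-u).
\]

By (6), both \(\|\pi_s-u\|\) and \(\|\pi_sQ_{s,t}-u\|\) are at most \(2N_se^{-\gamma\beta_s}\). Therefore

\[
\|\alpha_t-u\|\le\varepsilon_t\|\alpha_s-u\|+6N_se^{-\gamma\beta_s}.
\]

Put \(R_t=e^{\gamma\beta_t}\|\alpha_t-u\|\). As \(\beta_t-\beta_s\) is bounded, there is a constant \(K\) such that \(R_t\le\frac12R_{\lfloor t/2\rfloor}+K\) for all large \(t\). Since \(R\) is bounded on bounded intervals, it is bounded. This is the upper bound.

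For the lower bound, fix a time \(t_0\) at which \(\alpha_{t_0}\) is strictly positive. Such a time exists because \(E\) is connected and \(p(m,m)>0\). Then \(\alpha_{t_0}\ge c_1w_{t_0}\) for some \(c_1>0\), and (6) gives \(\alpha_t\ge c_1w_t\) for all \(t\ge t_0\). Evaluating this at a point where \(J=\gamma\) completes the proof of theorem 1. \(\square\)

The last two remarks are by-products and were not used above.

**Remark 3:** The eigenvalue estimate on which [1] rests (its Theorem 2) now comes as a consequence. Fix \(\beta\ge1\). The eigenvalues of \(P(\beta)\) are real by (5). A left eigenvector for \(\lambda\ne1\) has mass zero, so when scaled to have norm 2 it is a difference of two probabilities. Applying theorem 2 to both, at constant temperature, gives \(e^{-\delta\beta}\sum_n\lambda^{2n}\le C\), that is,

\[
1-\lambda^2\ge e^{-\delta\beta}/C .
\]

Conversely, let \(\lambda_2\) be the second largest eigenvalue. If \(\delta>0\), take a pair \((y,m)\) attaining (4), and let \(G\) be the component of \(y\) in \(\{J<J(y)+\delta\}\), so that \(m\notin G\). The Rayleigh quotient of the indicator of \(G\) gives

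\[
1-\lambda_2\le\frac{\sum_{x\in G,\,z\notin G}\pi^\beta(x)p(x,z)}{\pi^\beta(y)\,\pi^\beta(m)}\le N_s^2e^{-\delta\beta}.
\]

If \(\delta=0\), the final bound is trivial. Since \(1-\lambda^2\le2(1-\lambda)\), the spectral gaps of \(P(\beta)\) and \(P(\beta)^2\) are both of exact order \(e^{-\delta\beta}\).

**Remark 4:** The same argument proves the sufficiency of Hajek's condition \(\sum_ne^{-\delta'\beta_n}=\infty\), for a discrete schedule tending to infinity. Here \(\delta'\) is the least number such that every \(y\notin B\) is joined to *some* point of \(B\) by a path on which \(J\le J(y)+\delta'\).

Stop this path at its first point \(m(y)\) in \(B\), which has a neighbor outside \(B\). Then (9) holds with \(\delta'\) and \(m(y)\) in place of \(\delta\) and \(m\). Summing over \(y\notin B\) and using \(w_n(y)\to0\), we get \(\liminf_k\alpha_k(E\setminus B)=0\).

Moreover, \(\alpha_k\le w_k\) on \(B\), while \(w_kQ_{k,n}\) has mass \(Z(\beta_k)\) and is at least 1 at each point of \(B\). Hence, for all \(n\ge k\),

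\[
\alpha_n(E\setminus B)\le\alpha_k(E\setminus B)+Z(\beta_k)-|B| ,
\]

and so \(\alpha_n(B)\to1\).

## References

[1] B. Delyon, Convergence of the simulated annealing algorithm, Report LIDS-P-1808, MIT, 1988.

[2] B. Hajek, Cooling schedules for optimal annealing, *Math. Oper. Res.* 13 (1988), 311–329.

[3] T.-S. Chiang and Y. Chow, On the convergence rate of annealing processes, *SIAM J. Control Optim.* 26 (1988), 1455–1470.

[4] L. Miclo, Remarques sur l'ergodicité des algorithmes de recuit simulé sur un graphe, *Stochastic Process. Appl.* 58 (1995), 329–360.

[5] O. Catoni, Simulated annealing algorithms and Markov chains with rare transitions, *Séminaire de Probabilités* 33 (1999), 69–119.

[6] R. Holley and D. Stroock, Simulated annealing via Sobolev inequalities, *Comm. Math. Phys.* 115 (1988), 553–569.

[7] F. Topsøe, Some inequalities for information divergence and related measures of discrimination, *IEEE Trans. Inform. Theory* 46 (2000), 1602–1609.

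[8] B. Touri and A. Nedić, Product of random stochastic matrices, *IEEE Trans. Automat. Control* 59 (2014), 437–448.

[9] N. Moumeni, Quantitative merging for time-inhomogeneous Markov chains in non-decreasing environments via functional inequalities, arXiv:2404.11432.

[10] P. Diaconis and D. Stroock, Geometric bounds for eigenvalues of Markov chains, *Ann. Appl. Probab.* 1 (1991), 36–61.

[11] D. P. Connors and P. R. Kumar, Balance of recurrence order in time-inhomogeneous Markov chains with application to simulated annealing, *Probab. Engrg. Inform. Sci.* 2 (1988), 157–184.

[12] W. Niemiro and P. Pokarowski, Tail events of some nonhomogeneous Markov chains, *Ann. Appl. Probab.* 5 (1995), 261–293.

[13] Y. He, T. Jiang, Z. Lei, S. Wang and C. Zhang, Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework, arXiv:2605.05877.
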